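# A Short Proof of the Simulation Theorem for PAC + SQ Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brodag, Herbold and Waack proved that an efficient PAC + SQ learner can be simulated from noisy examples if the noise rate is orthogonal to its query functions. We give a short proof of this theorem, with both of its sample bounds. The exact answer to any query, conditional or not, is a linear combination of at most four observable means, with weights that do not depend on the query function. Our simulator guesses these weights instead of the noise rates. It never divides by an estimate, so its error analysis is one triangle inequality. The argument also covers piecewise orthogonal noise. Adding two guessed examples to the distribution further removes the assumption that neither class is rare, together with the factor $1/\epsilon^2$ charged for conditional queries.

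**Mathematics Subject Classification.** 68Q32.

**Keywords and phrases.** PAC learning, classification noise, statistical queries, orthogonal noise, margin condition.

## 1. Introduction and overview

In Valiant's PAC model [18], a learner has to approximate an unknown concept from randomly drawn labelled examples. Angluin and Laird [2] let each label be flipped with a fixed probability. Decatur [8] allowed this probability to depend on the class, or on the cell of a fixed partition. Ralaivola, Denis and Magnan [16] showed that these three noise models have the same efficiently learnable classes.

Kearns [10] proved that a learner tolerates constant noise if it uses its data only through approximate expectations, called statistical queries (SQ). His simulator tries a list of possible noise rates, runs the learner for each, and tests the resulting hypotheses on new data. The method was refined in [3, 4].

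Brodag, Herbold and Waack [6] studied PAC + SQ learners, which have both a noisy sample and an SQ oracle. Their noise rate may vary with the observation, subject to a Mammen–Tsybakov margin condition [12, 17]. Their main result [6, Thm. 6.1] says that the oracle can be dispensed with if, within each class, the noise rate is uncorrelated with the query functions. We are not aware of a proof other than theirs. It writes the class probabilities and the two kinds of query as quotients involving the unknown noise rates, bounds the denominators from below, and makes a sensitivity analysis of each quotient.

Balcan and Feldman [5] treated a related notion of uncorrelated noise with a single rate. Chen *et al.* [7] simulated correlational queries under bounded noise by passing to a reweighted distribution and guessing its normalizing constant. Anagnostides *et al.* [1] extended this to Tsybakov noise. For learning from positive and unlabelled data, Letouzey *et al.* [11] guessed the probability of the positive class, given a lower bound on it.

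Our first contribution is a shorter proof of [6, Thm. 6.1]. We keep Kearns' plan of listing hypotheses and testing them, but change what is guessed. The answers are rational functions of the noise rates. They are, however, *linear* in eight bounded weights, and nothing requires a guess for these weights to come from actual noise rates. We therefore search over the weights directly. No noise rate or class probability is estimated, the three sensitivity analyses disappear, and one argument serves both kinds of query.

The identity that supplies the weights is not new. It is equation (5.10) of [6], whose derivation follows [3]. For class-conditional noise it is the unbiased correction of Natarajan *et al.* [14] (see also [15]). We derive it in a few lines. The only results we use without proof are the bounded differences inequality and the uniform convergence bound for VC classes. Neither concerns noise, and [6] relies on the same kind of bounds.

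Our second contribution concerns the standing assumption of [6] that both classes have probability at least $\epsilon$. We show how to drop it, and obtain a better sample bound for conditional queries in doing so.

### 1.1. Organization of the paper

Section 2 describes the model and two standard sampling lemmas. Section 3 writes queries as linear forms. Section 4 proves the simulation theorem (Thm. 4.1). Section 5 treats rare classes and piecewise orthogonal noise.

### 1.2. Terminology and notation

The indicator of an event $E$ is $\mathbb 1_E$. The indices $i,j$ range over $\{0,1\}$. Learners may toss coins. As usual, hypotheses can be recognized and evaluated in polynomial time, and all functions and suprema are assumed measurable.

## 2. PAC + SQ learning with classification noise

### 2.1. The model

We use the setting of [6]. An example is a random pair $(X,Y)\in\mathfrak X_n\times\{0,1\}$. The target concept $g^*\in\mathcal C_n$ has size at most $s$. The *noise rate* $\nu(x)=\mathbb P(Y\ne g^*(X)\mid X=x)$ satisfies

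$$\nu(x)\le \tfrac12,\qquad \mathbb E\,\nu(X)\le\nu^{(b)}=\tfrac12-\Delta, \tag{2.1}$$

where $\Delta>0$ is known. A hypothesis $h$ has *error* $\mathbf{err}(h)=\mathbb P(h(X)\neq g^*(X))$ and *risk* $\mathbf r(h)=\mathbb P(h(X)\ne Y)$. Conditioning on $X$ gives

$$\mathbf r(h)-\mathbf r(g^*)=\mathbb E\big((1-2\nu(X))\mathbb 1_{\{h(X)\ne g^*(X)\}}\big)\le\mathbf{err}(h). \tag{2.2}$$

The *margin condition* requires, for known constants $\kappa\in(0,1]$ and $d$, that every measurable $h:\mathfrak X_n\to\{0,1\}$ satisfies

$$\mathbf{err}(h)\le d\,\big(\mathbf r(h)-\mathbf r(g^*)\big)^\kappa. \tag{2.3}$$

Taking $h=1-g^*$ shows that $d\ge1$. We call a distribution *admissible* if it satisfies (2.1) and (2.3).

Put $p_i=\mathbb P(g^*(X)=i)$ and $\nu_i=\mathbb E(\nu(X)\mid g^*(X)=i)$, with $\nu_i=0$ if $p_i=0$. For a *query function* $\chi:\mathfrak X_n\times\{0,1\}\to[0,1]$, an unconditional query asks for $e(\chi)$ and a conditional query asks for $e_i(\chi)$, where

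$$e(\chi)=\mathbb E\,\chi(X,g^*(X)),\qquad e_i(\chi)=\mathbb E\big(\chi(X,i)\mid g^*(X)=i\big).$$

Each query specifies an accuracy $1/\tau$. An answer is *valid* if it is within $1/\tau$ of the exact value.

**Definition 2.1.** An *efficient PAC + SQ learner* $B$ of $\mathcal C_n$ by $\mathcal H_n$ has the following properties.

- For every target and every admissible distribution, given at least $\mathbf m_B(\epsilon,\delta,n,s,\nu^{(b)})$ independent examples and valid answers, it returns with probability at least $1-\delta$ a hypothesis in $\mathcal H_n$ of error at most $\epsilon$.
- Its queries satisfy $\tau\le\mathbf{tb}_B(\epsilon,n,s)$, a polynomial in $1/\epsilon$, $n$ and $s$. Its query functions can be evaluated in polynomial time.
- The bound $\mathbf m_B$ is polynomial in $1/\epsilon$, $\ln(1/\delta)$, $n$, $s$ and $1/\Delta$. The running time is polynomial in these and in the sample length.

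An *efficient PAC learner in a noise model* makes no queries, and has to succeed only for the admissible distributions in that model.

Let $\mathcal Q_n$ be the set of query functions that $B$ uses on $\mathfrak X_n$. Let $\mathcal Q_{\epsilon,n,s}$ be the subset used for error bound $\epsilon$ and size bound $s$.

**Definition 2.2.** The noise belongs to the *orthogonal noise model* $\mathcal Q_n^\perp$ if, for all $\chi\in\mathcal Q_n$ and all $i,j$,

$$\mathbb E\big(\mathbb 1_{\{g^*(X)=j\}}\,(\nu(X)-\nu_j)\,\chi(X,i)\big)=0. \tag{2.4}$$

In words, $\nu(X)$ and $\chi(X,i)$ have covariance zero within each class.

Finally, [6, Eq. (4.9)] makes the standing assumption

$$p_0,\,p_1\ge\epsilon, \tag{2.5}$$

on the ground that a constant hypothesis is accurate enough otherwise. We use it only for conditional queries, and remove it in Section 5.1.

### 2.2. Two sampling lemmas

For a class $\mathcal F$ of $[0,1]$-valued functions, let $\text{vc-dim}(\mathcal F)$ be the supremum over $u\in[0,1]$ of the VC dimension of $\{\mathbb 1_{\{f>u\}}:f\in\mathcal F\}$. This is the usual VC dimension for Boolean classes, and it never exceeds the pseudo-dimension. As in [6], the VC dimension of a set of query functions $\chi$ means that of the functions $(x,y)\mapsto\mathbb 1_{\{y=j\}}\chi(x,i)$.

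We use two classical facts about $m$ independent examples. Let $Z(\mathcal F)$ be the supremum, over $f\in\mathcal F$, of the distance between the sample mean of $f$ and its expectation.

- If $\mathcal F$ is Boolean and has VC dimension at most $V$, where $V\ge1$, then $\mathbb E\,Z(\mathcal F)\le C\sqrt{V/m}$ for an absolute constant $C$ [19, Thm. 8.3.23].
- If changing one example changes a statistic by at most $1/m$, then the statistic exceeds its expectation by more than $\alpha$ with probability at most $e^{-2m\alpha^2}$ [13]. For sample means this is Hoeffding's inequality.

**Lemma 2.3.** *Let $\text{vc-dim}(\mathcal F)\le V$, where $V\ge1$. Then $\mathcal O\big((V+\ln(1/\delta))/\alpha^2\big)$ examples suffice to ensure $Z(\mathcal F)\le\alpha$ with probability at least $1-\delta/4$.*

*Proof.* Since $f=\int_0^1\mathbb 1_{\{f>u\}}\,du$, integrating the first fact over $u$ gives $\mathbb E\,Z(\mathcal F)\le C\sqrt{V/m}$. Now apply the second fact to $Z(\mathcal F)$. □

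From now on we write

$$\rho:=(\epsilon/d)^{1/\kappa}\le\epsilon .$$

**Lemma 2.4.** *Suppose that a list of at most $K$ hypotheses contains one of error at most $3\rho/4$. Let $h$ be a member of least empirical risk on at least $32\rho^{-2}\ln(8K/\delta)$ new examples. Then $\mathbf{err}(h)\le\epsilon$ with probability at least $1-\delta/4$.*

*Proof.* By Hoeffding's inequality and a union bound, with this probability all empirical risks are within $\rho/8$ of the true risks. Then $\mathbf r(h)-\mathbf r(g^*)\le3\rho/4+\rho/4=\rho$ by (2.2). Hence $\mathbf{err}(h)\le d\rho^\kappa=\epsilon$ by (2.3). □

## 3. Statistical queries as linear forms

To a query function $\chi$ we attach the four means

$$v_{ij}(\chi):=\mathbb E\big(\mathbb 1_{\{Y=j\}}\,\chi(X,i)\big),$$

which can be estimated directly from noisy examples.

**Lemma 3.1.** *Assume (2.1) and (2.4). There are weights $a_{ij}\in[-1/\Delta,1/\Delta]$ such that, for all $\chi\in\mathcal Q_n$ and both $i$,*

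$$\mathbb E\big(\mathbb 1_{\{g^*(X)=i\}}\,\chi(X,i)\big)=\sum_j a_{ij}\,v_{ij}(\chi). \tag{3.1}$$

*Proof.* Put $\gamma=1-\nu_0-\nu_1$. The smaller of $\nu_0,\nu_1$ is at most $\nu^{(b)}$ and the larger is at most $1/2$, so $\gamma\ge\Delta$. By the definition of the noise rate,

$$\mathbb P(Y=i\mid X)-\nu_{1-i}=\begin{cases}\gamma-(\nu(X)-\nu_i)&\text{if }g^*(X)=i,\\ \nu(X)-\nu_{1-i}&\text{if }g^*(X)=1-i.\end{cases}$$

Multiply by $\chi(X,i)$ and take expectations. By (2.4), only the term $\gamma$ survives on the right:

$$\mathbb E\big((\mathbb 1_{\{Y=i\}}-\nu_{1-i})\,\chi(X,i)\big)=\gamma\,\mathbb E\big(\mathbb 1_{\{g^*(X)=i\}}\,\chi(X,i)\big).$$

Take $a_{ij}=(\mathbb 1_{\{j=i\}}-\nu_{1-i})/\gamma$. □

Summing (3.1) over $i$ answers an unconditional query. Dividing it by $p_i$ answers a conditional one:

$$e(\chi)=\sum_{i,j}a_{ij}\,v_{ij}(\chi),\qquad e_i(\chi)=\sum_j b_{ij}\,v_{ij}(\chi), \tag{3.2}$$

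where $b_{ij}:=a_{ij}/p_i$. Under (2.5) we have $|b_{ij}|\le1/(\Delta\epsilon)$.

Each term of these sums is stable. Let $|w|\le L$, and let $\hat w$ be $w$ rounded towards zero to a multiple of $\beta$. If $\hat v\in[0,1]$ and $|\hat v-v|\le\beta/L$, then

$$|\hat w\hat v-wv|\le|\hat w-w|\,\hat v+|w|\,|\hat v-v|\le2\beta. \tag{3.3}$$

## 4. Simulating PAC + SQ learners by guessing the weights

Let $B$ be an efficient PAC + SQ learner, and let the noise belong to $\mathcal Q_n^\perp$. We run $B$ with error bound $\epsilon':=(\epsilon/(2d))^{1/\kappa}\le\rho/2$ and confidence parameter $\delta/4$. Put

$$\mathbf m_B:=\mathbf m_B(\epsilon',\delta/4,n,s,\nu^{(b)}),\qquad t:=\mathbf{tb}_B(\epsilon',n,s),\qquad V:=\text{vc-dim}(\mathcal Q_{\epsilon',n,s}), \tag{4.1}$$

where we take $t,V\ge1$. Let $T$ be a polynomial bound on the running time of $B$ on $\mathbf m_B$ examples and on the evaluation time of its query functions, given valid answers.

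If $B$ makes only unconditional queries, let $L=1/\Delta$ and set the unused weights $b_{ij}$ to zero. Otherwise assume (2.5) and let $L=1/(\Delta\epsilon)$. In both cases the eight weights $a_{ij},b_{ij}$ lie in $[-L,L]$. Let $\beta=1/(8t)$.

The simulator $A$ splits its sample into three parts. The part $S_1$ has length $\mathbf m_B$, the part $S_3$ has the length given below, and $S_2$ is the remainder.

**Selection part.** For every choice of eight weights from $\beta\mathbb Z\cap[-L,L]$, run $B$ on $S_1$. Answer its queries by the sums in (3.2), using the chosen weights and the sample means $\hat v_{ij}(\chi)$ on $S_2$. Discard any run that exceeds the time bound $T$ or returns no hypothesis. The result is a list of at most $K=(16Lt+1)^8$ hypotheses.

By Lemma 2.3, a length $|S_2|=\mathcal O\big(L^2t^2(V+\ln(1/\delta))\big)$ suffices to ensure, with probability at least $1-\delta/4$, that

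$$|\hat v_{ij}(\chi)-v_{ij}(\chi)|\le\beta/L\qquad\text{for all }i,j\text{ and all }\chi\in\mathcal Q_{\epsilon',n,s}.$$

Fix such an $S_2$. Consider the *distinguished run*, whose weights are the true ones rounded towards zero. An answer has at most four terms, so by (3.3) it is off by at most $8\beta=1/t$ whenever $\chi\in\mathcal Q_{\epsilon',n,s}$. By induction on the queries, this run uses only such functions, with $\tau\le t$, and receives only valid answers. Since $S_1$ is independent of $S_2$, with probability at least $1-\delta/4$ the run contributes a hypothesis of error at most $\epsilon'\le\rho/2$.

**Minimization part.** Return a member of the list of least empirical risk on $S_3$, where

$$|S_3|=\lceil32\rho^{-2}\ln(8K/\delta)\rceil=\mathcal O\big(\rho^{-2}\ln(Lt/\delta)\big).$$

By Lemma 2.4, the output has error at most $\epsilon$, except with total probability at most $3\delta/4$.

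**Efficiency.** The running time is polynomial because $K$ and $T$ are. The sample length is polynomial if $V$ is.

Definition 2.1 does not bound $V$, so we add the usual alternative of one block of examples per query. Whenever $S_2$ is long enough to hold $T$ blocks of length $\lceil(L/\beta)^2\ln(32T/\delta)\rceil$, the simulator answers the $r$-th query of each run from the $r$-th block. For the analysis, replace any invalid answer in the distinguished run by the exact value. Then $B$ fails with probability at most $\delta/4$. Its $r$-th query is independent of the $r$-th block. By Hoeffding's inequality for the at most $4T$ means, and by (3.3), a replacement occurs with probability at most $\delta/4$. Thus $S_2$ needs only the smaller of the two lengths, which is polynomial.

Adding the lengths of the three parts and substituting the two values of $L$, we have proved the simulation theorem.

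**Theorem 4.1** ([6, Thm. 6.1]). *Let $B$ be an efficient PAC + SQ learner of $\mathcal C_n$ by $\mathcal H_n$ with query space $\mathcal Q_n$, and let $\mathbf m_B$, $t$ and $V$ be as in (4.1). Then $B$ can be simulated by an efficient PAC learner of $\mathcal C_n$ by $\mathcal H_n$ in the noise model $\mathcal Q_n^\perp$. If $B$ makes only unconditional queries, the minimal sample length of the simulator is*

$$\mathcal O\left(\mathbf m_B+\frac{t^2\,(V+\ln(1/\delta))}{(1/2-\nu^{(b)})^2}+(d/\epsilon)^{2/\kappa}\ln\frac{t}{(1/2-\nu^{(b)})\,\delta}\right).$$

*Otherwise, under the standing assumption (2.5), it is*

$$\mathcal O\left(\mathbf m_B+\frac{t^2\,(V+\ln(1/\delta))}{(1/2-\nu^{(b)})^2\,\epsilon^2}+(d/\epsilon)^{2/\kappa}\ln\frac{t}{(1/2-\nu^{(b)})\,\epsilon\,\delta}\right).$$

*The implied constants are absolute.*

## 5. Simulating PAC + SQ learners under weaker assumptions

We now drop (2.5). In return we allow the two constant hypotheses as outputs, as [6] does in justifying that assumption, and we always add them to the list. If some $p_i\le\rho/2$, one of them has error at most $\rho/2$, and Lemma 2.4 applies whatever else the list contains. When analyzing the selection part we may therefore assume

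$$p_0,\,p_1>\rho/2. \tag{5.1}$$

If (2.5) does hold, then (5.1) is automatic and the constants are not needed.

### 5.1. Rare classes

Using (5.1) in place of (2.5) in Section 4 would cost a factor $1/\rho^2$, which is worse than $1/\epsilon^2$ when $\kappa<1$. We avoid this by making both classes frequent, which is possible because $B$ works for every admissible distribution. Padding a distribution with a point mass is familiar from lower bound proofs [9].

**Theorem 5.1.** *Without assumption (2.5), every efficient PAC + SQ learner $B$ can be efficiently simulated in the noise model $\mathcal Q_n^\perp$ with sample length*

$$\mathcal O\left(\mathbf m_B+\frac{t^2\,(V+\ln(1/\delta))}{\Delta^2}+(d/\epsilon)^{2/\kappa}\ln\frac{t}{\Delta\rho\delta}\right).$$

Since $\ln(1/\rho)=\kappa^{-1}\ln(d/\epsilon)$ and $\kappa,d$ are constants, this is the second bound of Theorem 4.1 without the factor $1/\epsilon^2$.

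*Proof.* Set aside $N=\lceil(2/\rho)\ln(8/\delta)\rceil$ further observations. For each ordered pair $(x_0,x_1)$ of them, let $\mathbb P'$ be the distribution that yields an ordinary example with probability $3/4$, and each of $(x_0,0)$ and $(x_1,1)$ with probability $1/8$. Independent random replacements turn $S_1$ into a sample from $\mathbb P'$. We carry out a selection part for every pair and pool the lists.

By (5.1), with probability at least $1-\delta/4$ some pair has $g^*(x_0)=0$ and $g^*(x_1)=1$. Fix such a pair. The added examples are correctly labelled, so $\mathbb P'$ satisfies (2.1). Suppose $h$ has excess risk $z=\mathbf r(h)-\mathbf r(g^*)$ under $\mathbb P$ and misclassifies a fraction $u$ of the two added examples. Its excess risk under $\mathbb P'$ is $\frac34z+\frac14u$. By $d\ge1$ and concavity, its error under $\mathbb P'$ is

$$\tfrac34\,\mathbf{err}(h)+\tfrac14u\le d\big(\tfrac34z^\kappa+\tfrac14u^\kappa\big)\le d\big(\tfrac34z+\tfrac14u\big)^\kappa .$$

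Thus $\mathbb P'$ is admissible. Lemma 3.1, applied to the original distribution, gives

$$\mathbb E'\big(\mathbb 1_{\{g^*(X)=i\}}\,\chi(X,i)\big)=\tfrac34\sum_ja_{ij}\,v_{ij}(\chi)+\tfrac18\,\chi(x_i,i).$$

Both classes have probability at least $1/8$ under $\mathbb P'$. Hence the exact answers under $\mathbb P'$ are linear forms in the four means $v_{ij}(\chi)$ and the two known numbers $\chi(x_i,i)$. There are twelve weights in all, bounded by $L=6/\Delta$.

Use these forms in the selection part, with $\beta=1/(12t)$. As in Section 4, with probability at least $1-\delta/2$ it produces a hypothesis of error at most $\epsilon'$ under $\mathbb P'$. Its error under $\mathbb P$ is then at most $\frac43\epsilon'<\frac34\rho$. Lemma 2.4, with $K=2+N^2(24Lt+1)^{12}$, completes the proof. □

### 5.2. Piecewise orthogonal noise

Let $\mathfrak X_n$ be partitioned into a constant number $k$ of known, efficiently recognizable cells. The noise is *piecewise orthogonal* if Definition 2.2 holds conditionally on each cell of positive probability, with $\nu_0,\nu_1$ computed within that cell. This includes the CPPO model of [6, Def. 7.1].

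**Theorem 5.2** ([6, Thm. 7.3]). *Every efficient PAC + SQ learner can be simulated by an efficient PAC learner under noise that is piecewise orthogonal to its query space.*

*Proof.* Call a cell $D$ *heavy* if $\mathbb P(X\in D)\ge\sigma:=\rho/(4kt)$. By (5.1), the remaining cells together contribute at most $1/(2t)$ to any exact answer. We give them weight zero.

For a heavy cell $D$, apply (2.2) and (2.3) to the hypothesis that differs from $g^*$ exactly on $D$. This gives

$$\tfrac12-\mathbb E(\nu(X)\mid X\in D)\ge\Delta':=\tfrac12(\sigma/d)^{1/\kappa}.$$

So Lemma 3.1 applies conditionally on $D$, with $\Delta'$ in place of $\Delta$. Summing over the cells, the exact answers are within $1/(2t)$ of linear forms in the $4k$ means $\mathbb E\big(\mathbb 1_{\{X\in D,\,Y=j\}}\chi(X,i)\big)$. There are $8k$ weights, independent of $\chi$ and bounded by $L=2/(\rho\Delta')$.

Run the simulator of Section 4 with these forms, with $\beta=1/(16kt)$, and with one block of $\lceil(L/\beta)^2\ln(32kT/\delta)\rceil$ examples per query. By (3.3), rounding and estimation add at most $8k\beta=1/(2t)$ to the error of an answer in the distinguished run, except with probability $\delta/4$. The analysis of Section 4 therefore applies. The list has at most $2+(2L/\beta+1)^{8k}$ members, which is polynomial because $k$, $\kappa$ and $d$ are constants. □

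## 6. Concluding remark

Orthogonality enters the proof only through Lemma 3.1, which makes all answers linear in a constant number of bounded unknowns. Treating these unknowns as unrelated has a cost in time: Section 4 makes $\mathcal O((Lt)^8)$ runs of the learner, whereas the simulator of [6] makes $\mathcal O((Lt)^2)$. Both numbers are polynomial, and only their logarithms enter the sample length, so the theorem is unaffected.
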